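# Intersections of Polyhedric Sets: Representation Theorems, Obstructions, and Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Intersections of polyhedric sets are known to lose polyhedricity in examples. We show that the loss can be total. In a separable Banach space, every non-empty closed convex set whose affine hull has infinite algebraic codimension is the intersection of two polyhedric sets. In a separable Hilbert space, such a set has the form $\{x \mid a\le x,\ Ux\le b\}$ in a suitable orthonormal basis, with $U$ orthogonal and arbitrarily close to the identity in trace norm. For bounded sets in infinite dimensions, the codimension condition is also necessary for this form. Perturbations of the identity of rank one preserve polyhedricity, whereas those of rank two need not. We also give an exact criterion for finitely many pointwise linear constraints in $L^\infty$ to be polyhedric for all two-sided bounds, which answers a question of Wachsmuth negatively. Finally, we characterize the faces of finite-dimensional polyhedric sets.

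*Keywords:* Polyhedric set, intersection, set with bounds, vector lattice, facial structure.

*2020 Mathematics Subject Classification:* 46A55, 52A07, 49K40, 46N10.

## 1. Introduction

Polyhedricity goes back to Mignot [10] and Haraux [5], who used it to differentiate metric projections. It expresses that a convex set has no curvature in its critical directions. Wachsmuth [15] proved that a lower and an upper bound define a polyhedric set in every vector lattice with strongly-weakly continuous lattice operations, even after finitely many linear constraints are added. Both bounds have to refer to the same ordering.

The same paper gives three examples of polyhedric sets with a non-polyhedric intersection, and it closes by asking for further results on intersections. More examples appear in [2, 16]. To our knowledge, it has not been determined which sets arise in this way, nor how much the two orderings may differ.

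Our main results are in Section 3. In a separable Banach space, every non-empty closed convex set whose affine hull has infinite codimension is an intersection of two polyhedric sets. The affine hull is allowed to be dense, so all compact convex sets in infinite dimensions are covered. In a separable Hilbert space, one lower and one upper bound suffice, and their orderings, which depend on the set, differ by an arbitrarily small rotation. For bounded sets in infinite dimensions, this representation is equivalent to the codimension condition.

In Section 4 we locate the point at which polyhedricity is lost. The theorem of [15] extends to orderings that differ by an operator of rank one, but not of rank two. For pointwise constraints in $L^\infty$, a case left open in [15], polyhedricity for all two-sided bounds is equivalent to a uniform Hoffman condition.

Section 5 shows that finite dimensions are much more rigid. There, finite intersections of polyhedric sets have only countably many faces, and we determine exactly which convex sets are faces of polyhedric sets.

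## 2. Notation

Throughout, $X$ is a real Banach space with closed unit ball $B_X$, and $H$ is a real Hilbert space, identified with its dual. We write $\sigma_C$ for the support function of $C$, $\pi_C$ for the metric projection, $\operatorname{ri}$ for the relative interior and $\|\cdot\|_1$ for the trace norm. The *codimension* of a non-empty convex set $C\subset X$ is the dimension of $X/\operatorname{lin}(C-C)$. No closure is taken here.

For a closed convex set $K$ and $x\in K$, the radial, tangent and normal cones are
$$\mathcal R_K(x)=\operatorname{cone}(K-x),\qquad \mathcal T_K(x)=\operatorname{cl}\mathcal R_K(x),\qquad \mathcal N_K(x)=\mathcal T_K(x)^\circ .$$
The set $K$ is *polyhedric* if
$$\mathcal T_K(x)\cap\mu^\perp=\operatorname{cl}\big(\mathcal R_K(x)\cap\mu^\perp\big)\qquad\forall x\in K,\ \mu\in\mathcal N_K(x).$$
We call $K$ *fully polyhedric* at $x$ if this identity holds with every closed subspace of finite codimension in place of $\mu^\perp$. In the language of [15], this means $n$-polyhedric for all $n$. The property passes to intersections with closed affine subspaces of finite codimension [15, Lemma 4.4]. By [15, Theorem 4.18 and (14)], it follows from
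$$v\in\operatorname{cl}\big(\mathcal R_K(x)\cap(v-\mathcal T_K(x))\big)\qquad\forall v\in\mathcal T_K(x).\tag{1}$$

If $\mathcal N_K(x)$ is finite-dimensional, then
$$\mathcal T_K(x)\cap\mu^\perp=\mathcal T_K(x)\cap-\mathcal T_K(x)\qquad\forall\mu\in\operatorname{ri}\mathcal N_K(x).\tag{2}$$
Indeed, a linear function that attains its maximum over $\mathcal N_K(x)$ at $\mu$ is constant on this cone.

A *vector lattice* will be a Banach space which is a lattice for the ordering given by a closed convex cone $X_+$, and in which $x_k\to x$ implies $\max(x_k,0)\rightharpoonup\max(x,0)$. As in [15], a *set with lower bound* is a closed convex set $\underline K$ that is stable under $\min$ and satisfies $\underline K+X_+\subset\underline K$. Its negative is a *set with upper bound*. Coordinatewise and pointwise bounds may take the values $\pm\infty$.

## 3. Convex sets as intersections

The following assumption is in force in Subsections 3.1 and 3.2.

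**Assumption 3.1.** *The space $X$ is separable, and $C\subset X$ is non-empty, closed, convex and of infinite codimension.*

This holds for every non-empty compact convex set in an infinite-dimensional separable space. Other examples are $\{u\in L^2(0,1)^2\mid |u|\le1\}$ and $\{u\in H_0^1(\Omega)\mid|\nabla u|\le1\}$.

Our assertions are invariant under translations, so we suppose $0\in C$. By separability, $C$ is the intersection of half-spaces $\{\ell_n\le\sigma_C(\ell_n)\}$, $n\in\mathbb N$, with $\|\ell_n\|=1$ and $\sigma_C(\ell_n)<\infty$. We list each functional infinitely often. Then
$$\limsup_{n\to\infty}\big(\langle\ell_n,x\rangle-\sigma_C(\ell_n)\big)\le0\quad\Longrightarrow\quad x\in C.\tag{3}$$
The plan is to write each of these inequalities, up to a small error, as the sum of two valid inequalities whose normals are long and almost opposite. The error is measured by the non-negative sublinear function
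$$p(g,h):=\sigma_C(g)+\sigma_C(h)+\|g+h\|,\qquad g,h\in X^\star .$$

### 3.1. Hilbert spaces

Let $X=H$. The first lemma is a variant of the classical duality between generating and normal cones, see [7].

**Lemma 3.2.** *Let $v_1,\dots,v_r,w_1,\dots,w_s\in H$ be linearly independent modulo $\operatorname{lin}C$, and let $\delta>0$. Then*
$$L(g,h):=\big((g,v_1),\dots,(g,v_r),(h,w_1),\dots,(h,w_s)\big)$$
*maps $\{p\le\delta\}$ onto $\mathbb R^{r+s}$.*

**Proof.** The function $p$ is the support function of
$$W:=\{(c_1+y,\,c_2+y)\mid c_1,c_2\in C,\ y\in B_H\}.$$
This set is convex and contains $0$. It is closed because $B_H$ is weakly compact.

If the convex set $L\{p\le\delta\}$ is not all of $\mathbb R^{r+s}$, it lies in a half-space. Then there are $M>0$ and combinations $v=\sum\alpha_iv_i$, $w=\sum\beta_jw_j$ with $(\alpha,\beta)\ne0$ such that $(g,v)+(h,w)\le M$ whenever $p(g,h)\le\delta$. By the bipolar theorem, the pair $(\delta v/M,\delta w/M)$ belongs to $W$. Hence $v-w\in\operatorname{lin}C$, a contradiction. □

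We use this freedom to make new normals orthogonal to the previous ones.

**Lemma 3.3.** *Let $m\ge0$ and let $e_1,\dots,e_m,f_1,\dots,f_m$ be linearly independent modulo $\operatorname{lin}C$. Let $\ell\in H$ satisfy $\sigma_C(\ell)<\infty$, and let $\delta,M>0$. Then there are $e,f\in H$ such that*

1. *$(e,e_j)=(f,f_j)=0$ for $1\le j\le m$, and $\|f\|\ge M$;*
2. *$\|f-e-\ell\|\le\delta$ and $\sigma_C(f)+\sigma_C(-e)\le\sigma_C(\ell)+\delta$;*
3. *$e_1,\dots,e_m,e,f_1,\dots,f_m,f$ are linearly independent modulo $\operatorname{lin}C$.*

**Proof.** Add a unit vector $f_0$ to the given family so that it stays independent modulo $\operatorname{lin}C$. Let $L$ be the map of Lemma 3.2 for $f_0,\dots,f_m$ and $e_1,\dots,e_m$, and put $\tau:=(M,0,\dots,0)-L(\ell,0)$. By that lemma, there is a polytope $P\subset\{p\le\delta/2\}$ with $\tau\in\operatorname{int}LP$.

Let $V$ be the linear hull of $C$, of $\ell$, of all $e_j,f_j$, and of both components of all points of $P$. It has infinite codimension. For each $z\in H$, the vector $z-\pi_Cz$ is congruent to $z$ modulo $V$, and $\sigma_C$ is finite there. Hence there are $g',h'$ which are independent modulo $V$ and satisfy $p(g',h')<\infty$. After multiplying them by a small positive number, we have $p(g',h')\le\delta/2$ and $\tau-L(g',h')=L(g,h)$ for some $(g,h)\in P$.

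Set $f:=\ell+g+g'$ and $e:=-(h+h')$. Then $L(f,-e)=(M,0,\dots,0)$, which gives the first assertion. The second follows from $p(g+g',h+h')\le\delta$. The third holds since $f\equiv g'$ and $e\equiv-h'$ modulo $V$. □

**Theorem 3.4.** *Let $C$ be a non-empty closed convex set of infinite codimension in a separable Hilbert space $H$, and let $\varepsilon>0$. There are an orthonormal basis $\{e_i\}$, bounds $a_i,b_i$ and an orthogonal operator $U$ with $\|U-\mathrm{Id}\|_1\le\varepsilon$ such that*
$$C=\{x\in H\mid a_i\le(x,e_i)\ \text{ and }\ (Ux,e_i)\le b_i\ \text{ for all } i\}.\tag{4}$$

**Proof.** We construct orthonormal sequences $\{e_n\}$ and $\{f_n\}$ which together are linearly independent modulo $\operatorname{lin}C$. Put $G_n:=\operatorname{lin}\{e_j,f_j\mid j\le n\}$ and $U_0:=\mathrm{Id}$. We also construct orthogonal operators $U_n$ with
$$U_nf_j=e_j\ \ (j\le n),\qquad U_n=\mathrm{Id}\ \text{ on }G_n^\perp,\qquad\|U_n-U_{n-1}\|_1\le2^{-n}\varepsilon.\tag{5}$$

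In step $n$, apply Lemma 3.3 to the vectors found so far, with $\ell=\ell_n$, $\delta=1/n$ and a large $M$. Call the resulting vectors $\tilde e_n,\tilde f_n$, and let $e_n,f_n$ be their normalizations. Since $\|\tilde f_n-\tilde e_n\|\le2$, we have $\|f_n-e_n\|\le4/M$. For $j<n$,
$$(f_n,f_j)=0\qquad\text{and}\qquad|(f_n,e_j)|=|(f_n-e_n,e_j)|\le4/M.$$
Thus $\|\pi_{G_{n-1}}f_n\|\le c/M$, where $c$ depends only on the earlier steps. For $M$ large enough,
$$\|U_{n-1}f_n-e_n\|\le2\,\|\pi_{G_{n-1}}f_n\|+4/M\le2^{-n-1}\varepsilon .$$

The unit vectors $U_{n-1}f_n$ and $e_n$ are linearly independent, lie in $G_n$ and are orthogonal to $e_1,\dots,e_{n-1}$. Let $R_n$ be the rotation of their plane that maps the first to the second, extended by the identity on the orthogonal complement. Then $\|R_n-\mathrm{Id}\|_1=2\|U_{n-1}f_n-e_n\|$, so $U_n:=R_nU_{n-1}$ satisfies (5).

The $U_n$ converge in norm to an orthogonal operator $U$ with $\|U-\mathrm{Id}\|_1\le\varepsilon$ and $Uf_n=e_n$. In particular, $(Ux,e_n)=(x,f_n)$. Put $a_n:=-\sigma_C(-e_n)$ and $b_n:=\sigma_C(f_n)$. Complete $\{e_n\}$ to an orthonormal basis and give the additional vectors the bounds $-\infty$ and $+\infty$.

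By construction, $C$ is contained in the right-hand side of (4). Conversely, each $x$ in that set satisfies
$$(\tilde f_n-\tilde e_n,x)\le\sigma_C(\tilde f_n)+\sigma_C(-\tilde e_n)\le\sigma_C(\ell_n)+1/n .$$
Hence $(\ell_n,x)\le\sigma_C(\ell_n)+(1+\|x\|)/n$, and (3) yields $x\in C$. □

For $U=\mathrm{Id}$, the set (4) is fully polyhedric by [15, Theorem 4.18]. An arbitrarily small rotation therefore removes every restriction on the shape of a compact intersection. For instance, $C$ may be Shapiro's planar set [14], whose metric projection is not directionally differentiable.

The closest earlier result is [15, Example 4.22], where a quarter disc is a section of an order interval in $L^2(0,1)$. If the *closed* affine hull of $C$ has infinite codimension, the familiar device of slack variables also exhibits $C$ as a section of a polyhedric set. That device does not apply when the affine hull is dense.

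### 3.2. Banach spaces

In place of orthogonality we use a theorem of Johnson and Rosenthal [8, Proposition II.1 and Theorem III.1]. If $X$ is separable, every weak-$\star$ null sequence in $X^\star$ with norms bounded away from zero has a subsequence $\{g_n\}$ consisting of the coefficient functionals of a Schauder basis of $X/Z$, where $Z=\bigcap_ng_n^\perp$.

**Theorem 3.5.** *Every non-empty closed convex set $C$ of infinite codimension in a separable Banach space $X$ is the intersection of two fully polyhedric sets.*

**Proof.** Let $G_1\subset G_2\subset\dots$ be finite-dimensional subspaces with dense union, and set
$$W_n:=\{(c_1+y+z,\,c_2+y)\mid c_1,c_2\in C,\ y\in B_X,\ z\in B_{G_n}\}.$$
We claim that $\operatorname{cl}W_n$ is not a neighbourhood of $0$. Otherwise, the iteration from the open mapping theorem writes every small $(x,0)$ as $\sum_{k\ge1}2^{-k}w_k$ with $w_k\in W_n$. The series of the $y$- and $z$-parts converge absolutely. So the series of the two $C$-parts converge as well, and their sums lie in $C$. Thus $x\in C-C+G_n$, which contradicts Assumption 3.1.

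By separation, there are $g_n,h_n\in X^\star$ with $\|g_n\|+\|h_n\|=1$ and
$$\sigma_{W_n}(g_n,h_n)=p(g_n,h_n)+\big\|g_n|_{G_n}\big\|\le4^{-n}.$$
Hence $\|g_n\|\to1/2$, and $\{g_n\}$ is weak-$\star$ null. We pass to the subsequence provided by [8] and relabel it, which preserves $p(g_n,h_n)\le4^{-n}$. The sequence $\{\ell_n\}$ is left unchanged. Let $x_n\in X$ represent the basis vectors of $X/Z$. They can be chosen bounded because $\inf_n\|g_n\|>0$.

Every set $K=\{x\mid a_n\le\langle g_n,x\rangle\le b_n\ \forall n\}$ is fully polyhedric. To see this, fix $x\in K$. Let $T\supset\mathcal T_K(x)$ be the cone of all $v$ with $\langle g_n,v\rangle\ge0$ at the active lower bounds and $\langle g_n,v\rangle\le0$ at the active upper bounds. For $v\in T$, the basis property gives
$$v_k\in\sum_{n\le k}\langle g_n,v\rangle\,x_n+Z\qquad\text{with } v_k\to v.$$
Then $v_k\in\mathcal R_K(x)$ and $v-v_k\in T$. This shows first $T=\mathcal T_K(x)$ and then (1).

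Put $f_n:=h_n+2^{-n}\ell_n$, so that $\|f_n+g_n\|\le2^{1-n}$. For large $N$, the operator
$$Ux:=x-\sum_{n\ge N}\langle f_n+g_n,x\rangle\,x_n$$
is an isomorphism, and $g_n\circ U=-f_n$ for $n\ge N$. Therefore
$$K_1:=\bigcap_{n\ge N}\{g_n\le\sigma_C(g_n)\}\qquad\text{and}\qquad K_2:=\bigcap_{n\ge N}\{f_n\le\sigma_C(f_n)\}$$
are fully polyhedric, and both contain $C$. For $x\in K_1\cap K_2$, adding the two inequalities with index $n$ and multiplying by $2^n$ gives
$$\langle\ell_n,x\rangle\le\sigma_C(\ell_n)+2^{-n}(1+\|x\|).$$
By (3), $x\in C$. □

### 3.3. Obstructions in finite codimension

We first prove a converse to Theorem 3.4. A *box* in $H$ is a set $\{x\mid a\le Tx\le b\}$, where $T\colon H\to\ell^2$ is bounded, linear and surjective. The gliding hump argument below is related to the fact that infinite-dimensional polyhedral Banach spaces contain $c_0$, see [4].

**Theorem 3.6.** *Let $C$ be a non-empty bounded closed convex set in an infinite-dimensional separable Hilbert space $H$. The following are equivalent.*

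1. *$C$ has infinite codimension.*
2. *For every $\varepsilon>0$, $C$ has a representation (4) with $U$ orthogonal and $\|U-\mathrm{Id}\|_1\le\varepsilon$.*
3. *$C$ is an intersection of finitely many boxes.*

**Proof.** In view of Theorem 3.4, we only have to derive the first statement from the third. Suppose that $E:=\operatorname{lin}(C-C)$ has a finite-dimensional algebraic complement $G$. The set $C-C+B_G$ is closed, convex, symmetric and absorbing, so it contains a ball $\rho B_H$. Consequently,
$$E\cap\rho B_H=(C-C)\cap\rho B_H.\tag{6}$$
Thus $E$ is closed and $C$ is not compact. After a translation, we have $0\in C\subset E$, and there are $x_k\in C$ with $x_k\rightharpoonup0$ and $\|x_k\|\ge c>0$.

If $T$ defines one of the boxes, then $TE$ has finite codimension in $\ell^2$ and is therefore closed. Together with finitely many unit vectors it spans $\ell^2$. So $T|_E$ becomes surjective once these coordinates are deleted. We treat each deleted coordinate as a separate constraint and omit it if it vanishes on $E$. This gives
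$$C=\bigcap_{j=1}^mK_j,\qquad K_j=\{x\in E\mid a^j\le S_jx\le b^j\},$$
with surjective operators $S_j\colon E\to\ell^2(I_j)$ and $a^j\le0\le b^j$.

We pass to a subsequence with two properties. First, $|(x_k,x_l)|\le2^{-k-l}$ for $k\ne l$. Second, for each $j$ there are pairwise disjoint, possibly empty sets $A_{jk}\subset I_j$ with $\|S_jx_k-\chi_{A_{jk}}S_jx_k\|\le2^{-k}$. The sums $s_n:=x_1+\dots+x_n$ then satisfy $\|s_n\|^2\ge c^2n-1$.

The vector $\sum_{k\le n}\chi_{A_{jk}}S_jx_k$ lies between $a^j$ and $b^j$, and its distance from $S_js_n$ is at most $1$. By the open mapping theorem, there are $z_j\in K_j$ with $\|s_n-z_j\|\le\gamma\rho$, where $\gamma>0$ does not depend on $n$. By (6), $s_n-z_j=\gamma(c_j-c_j')$ with $c_j,c_j'\in C$. For every $j$, convexity yields
$$s_n+\gamma\sum_{i=1}^mc_i'=z_j+\gamma c_j+\gamma\sum_{i\ne j}c_i'\in(1+m\gamma)K_j .$$
So the left-hand side belongs to $(1+m\gamma)C$. Hence $\{s_n\}$ is bounded, a contradiction. □

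Arbitrary polyhedric sets also meet an obstruction. If $C$ has interior points in a closed subspace $E$, a *facet* of $C$ is an intersection with a supporting hyperplane in $E$ whose closed affine hull is that hyperplane.

**Theorem 3.7.** *Let $X$ be separable and let $E\subset X$ be a closed subspace of finite codimension. Suppose that $C\subset E$ has interior points relative to $E$ and is a finite intersection of polyhedric subsets of $X$. Then the union of the facets of $C$ is dense in the boundary $\Gamma$ of $C$ in $E$.*

**Proof.** Let $C=\bigcap_{j=1}^mK_j$, and let $0$ be an interior point of $C$ in $E$. The gauge $q$ of $C$ on $E$ is the maximum of the continuous gauges $q_j$ of $K_j\cap E$. The finitely many closed sets $\Gamma\cap\{q_j=1\}$ cover $\Gamma$, so the union of their interiors in $\Gamma$ is dense.

By Mazur's theorem [11, Theorem 1.20] and homogeneity, $q$ is Gâteaux differentiable on a dense subset of $\Gamma$. Let $x$ be such a point in the interior of $\Gamma\cap\{q_j=1\}$. It suffices to show that $x$ lies in a facet. We have $q=q_j$ near $x$, and hence $\mathcal R_C(x)=\mathcal R_{K_j}(x)\cap E$.

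The subspace $M:=\ker q'(x)\subset E$ has finite codimension in $X$ and lies in $\mathcal T_{K_j}(x)$. So $\mathcal N_{K_j}(x)$ is finite-dimensional. Put $L:=\mathcal T_{K_j}(x)\cap-\mathcal T_{K_j}(x)\supset M$. By (2) and polyhedricity, $R:=\mathcal R_{K_j}(x)\cap L$ is dense in $L$.

Let $B$ be an open ball in $L$ with centre in $M$. The image of $R\cap B$ in the finite-dimensional space $L/M$ is convex and dense in a neighbourhood of $0$, so it contains $0$. Thus $R\cap M=\mathcal R_C(x)\cap M$ is dense in $M$. This means that $C\cap(x+M)$ is a facet. □

Every separable Banach space has an equivalent strictly convex norm [3]. In dimension at least two, the unit ball of such a norm has no facets. Theorems 3.5 and 3.7 therefore give the following.

**Corollary 3.8.** *Let $E$ be a closed subspace of a separable Banach space $X$ with $\dim E\ge2$. Every non-empty closed convex subset of $E$ is a finite intersection of polyhedric subsets of $X$ if and only if $E$ has infinite codimension.*

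## 4. Thresholds for polyhedricity

We now ask how closely two orderings must be related for polyhedricity to persist.

### 4.1. Perturbations of finite rank

Let $X$ be a vector lattice, and let $\underline K$ and $\overline K$ be sets with lower and upper bound. Let $U=\mathrm{Id}+S$, where $S$ is bounded and has a finite-dimensional range $Z$. We consider
$$K:=\{x\in\underline K\mid Ux\in\overline K\},\qquad Y:=Z\cap(\overline K-\underline K).\tag{7}$$
The next result shows that any failure of polyhedricity originates in the finite-dimensional set $Y$. Its proof adapts the truncation in [15, Lemma 4.17], which in turn builds on [10].

**Theorem 4.1.** *Let $x\in K$. If $\Psi:=\operatorname{cone}(Y-Sx)$ is closed, then $K$ is fully polyhedric at $x$. In particular, $K$ is fully polyhedric if $S$ has rank at most one.*

**Proof.** The set $K$ is isomorphic to the intersection of
$$\hat K:=\{(u,y)\in X\times Z\mid u\in\underline K,\ u+y\in\overline K\}$$
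with the graph of $S$, which has finite codimension. So it suffices to verify (1) for $\hat K$ at $(x,Sx)$.

Let $\hat R,\hat T$ be the radial and tangent cones of $\hat K$ at this point. Define $\underline R,\underline T$ for $\underline K$ at $x$, and $\overline R,\overline T$ for $\overline K$ at $Ux$, in the same way. The cone $\underline R$ is stable under $\min$. Both $\underline R$ and $\underline T$ are stable under $\min(\cdot,0)$ and under addition of elements of $X_+$. The symmetric statements hold for $\overline R$ and $\overline T$. Moreover,
$$\hat R=\{(w,\psi)\in X\times Z\mid w\in\underline R,\ w+\psi\in\overline R\},$$
and the projection of $\hat R$ onto $Z$ is $\Psi$. We claim that
$$\hat T=\{(v,\psi)\in X\times\Psi\mid v\in\underline T,\ v+\psi\in\overline T\}.\tag{8}$$

The inclusion "$\subset$" holds since $\Psi$ is closed. Let $(v,\psi)$ belong to the right-hand side. Choose $w$ with $(w,\psi)\in\hat R$, and sequences $r_k\in\underline R$, $s_k\in\overline R-\psi$ converging to $v$. The vector
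$$w_k:=\min(r_k,w)+\max(s_k,w)-w$$
lies between $\min(r_k,w)\in\underline R$ and $\max(s_k,w)\in\overline R-\psi$. Hence $(w_k,\psi)\in\hat R$. We have $w_k\rightharpoonup v$, and after taking convex combinations we may assume $w_k\to v$. This proves (8).

Keeping this sequence, put $l:=\min(v,-\psi)$, $u:=\max(v,0)$ and
$$v_k:=\min(u,w_k)+\max(l,w_k)-w_k .$$
Then $v_k\rightharpoonup v$, and $l\le v_k\le u$ by [15, Lemma 4.15]. From
$$v_k\ge\min(0,w_k)\qquad\text{and}\qquad v_k+\psi\le\max(0,w_k+\psi)$$
we get $(v_k,\psi)\in\hat R$. From
$$\min(v,0)\le v-v_k\le\max(v+\psi,0)$$
and (8) we get $(v-v_k,0)\in\hat T$. Since closed convex sets are weakly closed, (1) follows.

The last assertion holds because the conic hull of any subset of a line through the origin is closed. □

Rank one cannot be replaced by rank two, even for small rotations.

**Example 4.2.** Let $\theta_3,\theta_4,\dots$ be dense in the unit circle, and define $\Phi\colon\mathbb R^2\to\ell^2$ by
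$$\Phi y:=(y_1,\ y_2,\ 2^{-3}\theta_3^\top y,\ 2^{-4}\theta_4^\top y,\ \dots).$$
Let $U$ rotate the plane $P:=\Phi\mathbb R^2$ by any angle in $(0,\pi)$ and fix $P^\perp$. Then $U-\mathrm{Id}=\Phi\Lambda$, where $\Lambda\colon\ell^2\to\mathbb R^2$ has kernel $P^\perp$. No non-zero vector supported in the first two coordinates is orthogonal to $P$. Hence $x\mapsto(y,z):=(\Lambda x,(x_n)_{n\ge3})$ is an isomorphism. It maps
$$K=\{x\in\ell^2\mid 0\le x_n\ \text{ and }\ (Ux)_n\le2^{-n}\ \ \forall n\ge3\}$$
onto
$$\{(y,z)\mid 0\le z_n\le2^{-n}(1-\theta_n^\top y)\ \ \forall n\ge3\}.$$
All points of this set satisfy $|y|\le1$, and it contains $(y,0)$ whenever $|y|\le1$.

At $((1,0),0)$, the functional $y_1$ is normal, and it annihilates the tangent direction $((0,1),0)$. Every radial direction annihilated by $y_1$ has vanishing $y$-component. Thus $K$ is not polyhedric.

### 4.2. Pointwise bounds in $L^\infty$

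By [15, Lemma 4.20], pointwise polyhedral constraints are fully polyhedric in $L^p$ for $p<\infty$. The case $p=\infty$ is posed there as an open question.

Let $(\Omega,\Sigma,\mathfrak m)$ be a complete $\sigma$-finite measure space, and let $\nu_1,\dots,\nu_m\colon\Omega\to\mathbb R^d$ be measurable fields of unit vectors. For measurable bounds $a_i,b_i$ we set
$$K:=\{u\in L^\infty(\mathfrak m;\mathbb R^d)\mid a_i\le\nu_i^\top u\le b_i\ \text{ a.e.},\ i=1,\dots,m\}.$$

**Theorem 4.3.** *The following are equivalent.*

1. *$K$ is polyhedric for all bounds.*
2. *$K$ is fully polyhedric for all bounds.*
3. *There is $\kappa>0$ such that, for a.a. $\omega$, every linearly independent subfamily $\{\nu_i(\omega)\}_{i\in J}$ satisfies*
$$\sum_{i\in J}|t_i|\le\kappa\,\Big|\sum_{i\in J}t_i\nu_i(\omega)\Big|\qquad\forall t\in\mathbb R^J.\tag{9}$$

**Proof.** Assume (9). It makes Hoffman's estimate [6] uniform in $\omega$, as follows. Let $Q\ne\emptyset$ be a polyhedron defined by inequalities with normals among the $\pm\nu_i(\omega)$, and let $z$ violate each inequality by at most $\eta$. By Carathéodory's theorem, $z-\pi_Qz$ is a combination of independent active normals with coefficients $t_i\ge0$. Hence $|z-\pi_Qz|^2\le\eta\sum t_i$, and (9) gives $|z-\pi_Qz|\le\kappa\eta$.

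Write $y\preceq v$ if each $\nu_i^\top y$ lies between $0$ and $\nu_i^\top v$ a.e. Let $u\in K$, $v\in\mathcal T_K(u)$ and $w\in\mathcal R_K(u)$, and let $z\in L^\infty(\mathfrak m;\mathbb R^d)$ satisfy $z\preceq v$. The conditions $y\preceq v$ and $y\preceq w$ define pointwise polyhedra containing $0$, and $z$ violates their inequalities by at most $\|v-w\|_\infty$. The pointwise projection $y$ of $z$ is measurable [1, Corollary 8.2.13] and satisfies
$$\|y-z\|_\infty\le\kappa\,\|v-w\|_\infty .$$
Since $y\preceq w$, we have $y\in\mathcal R_K(u)$. Letting $w\to v$ shows that every such $z$ is tangent. For $z=v$ we also have $v-y\preceq v$, so $v-y$ is tangent. This proves (1), and $K$ is fully polyhedric.

It remains to find a non-polyhedric $K$ when the third statement fails. In an independent family, $|\sum t_i\nu_i|$ is at least $|t_j|$ times the distance of $\nu_j$ from the span of the other vectors. So there are $J$ and $j\notin J$ such that, with
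$$s:=\operatorname{dist}\big(\nu_j,\operatorname{lin}\{\nu_i\}_{i\in J}\big),$$
the set $\{0<s<\eta\}$ has positive measure for every $\eta>0$.

On $\Omega_0:=\{0<s<1/2\}$, write $\nu_j=q+s\tau$, where $q$ lies in this span and $\tau$ is a unit vector orthogonal to it. Extend $q$ and $\tau$ by zero. Choose measurable signs $\epsilon_i\in\{\pm1\}$ with $\epsilon_i\nu_i^\top q\ge0$, and impose only the constraints
$$\epsilon_i\nu_i^\top u\le0\ \ (i\in J),\qquad\nu_j^\top u\le s^2\qquad\text{a.e. on }\Omega_0 .$$
For $\eta>0$ we have $\eta(\tau-\eta q)\in K$, because $|q|^2\ge1/2$ on $\Omega_0$ and $\eta(s-\eta/2)\le s^2$. Thus $\tau\in\mathcal T_K(0)$.

Take a positive $\rho\in L^1(\mathfrak m)$ and define
$$\langle\mu,u\rangle:=\int_{\Omega_0}\rho\sum_{i\in J}\epsilon_i\nu_i^\top u\,\mathrm d\mathfrak m .$$
Then $\mu\in\mathcal N_K(0)$ and $\tau\in\mu^\perp$. Each $w\in\mathcal R_K(0)\cap\mu^\perp$ satisfies $\nu_i^\top w=0$ on $\Omega_0$ for $i\in J$. The last constraint then gives $\tau^\top w\le cs$ on $\Omega_0$ for some constant $c$. Therefore $\|\tau-w\|_\infty\ge1$, and $K$ is not polyhedric. □

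The fields $\nu_1=(0,1)^\top$ and $\nu_2(\omega)=(\sin\omega,\cos\omega)^\top$ on $(0,1)$ violate (9) for every $\kappa$. Hence [15, Lemma 4.20] is false for $p=\infty$, already for two half-planes and a multiplier in $L^1$.

### 4.3. Summary

Table 4.1 lists the possibilities for $\{x\in\ell^2\mid a\le x,\ Ux\le b\}$.

| $U-\mathrm{Id}$ | Resulting set | Reference |
|---|---|---|
| zero | always fully polyhedric | [15, Theorem 4.18] |
| rank one | always fully polyhedric | Theorem 4.1 |
| rank two, arbitrarily small | need not be polyhedric | Example 4.2 |
| trace class, arbitrarily small | up to isometry, any closed convex set of infinite codimension | Theorem 3.4 |

*Table 4.1: A lower and an upper bound for two different orderings.*

The last row requires infinite rank in general. If $U-\mathrm{Id}$ has finite rank, the section of the set by $\ker(U-\mathrm{Id})$ is polyhedric by [15, Corollary 4.19]. This excludes infinite-dimensional compact ellipsoids centred at the origin. Translations only change the bounds, so other centres are excluded too.

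## 5. Intersections in finite dimensions

Let $C\subset\mathbb R^d$ be non-empty, closed and convex. Faces are non-empty, and $C$ counts as one of them. We use their basic properties from [12, Section 18]. For a face $F$, let $N_F$ be the common normal cone of $C$ at the points of $\operatorname{ri}F$. Consider the following conditions, for all $x\in C$ and all faces $F,G$ containing $x$:

- **(F1)** $\mathcal T_C(x)\cap-\mathcal T_C(x)\subset\mathcal R_C(x)$;
- **(F2)** $\mathcal T_C(x)\cap\operatorname{lin}(F-F)=\mathcal T_F(x)$;
- **(F3)** $\mathcal T_F(x)\cap\mathcal T_G(x)=\mathcal T_{F\cap G}(x)$.

Condition (F2) is the tangential exposure of Roshchina and Tunçel [13].

### 5.1. Necessary conditions

**Lemma 5.1.** *Suppose that $C$ satisfies (F1). Then $C$ has at most countably many faces. If $F$ is a face and $\mu\in\operatorname{ri}N_F$, then $F$ is the set of maximizers of $\mu$ over $C$, and for $x\in F$,*
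$$\mathcal R_C(x)\cap\mu^\perp=\mathcal R_F(x),\qquad\mathcal T_C(x)\cap\mu^\perp=\mathcal T_C(x)\cap\operatorname{lin}(F-F).\tag{10}$$

**Proof.** Let $y\in\operatorname{ri}F$. By (F1), each $v\in N_F^\perp=\mathcal T_C(y)\cap-\mathcal T_C(y)$ satisfies $y\pm tv\in C$ for small $t$. These points then lie in $F$. Hence $N_F^\perp=\operatorname{lin}(F-F)$, and by (2) this subspace equals $\mathcal T_C(y)\cap\mu^\perp$.

It follows that the maximizers of $\mu$ form the set $C\cap\operatorname{aff}F=F$. This gives the first identity in (10). The second follows from $\mathcal T_C(x)\subset\mathcal T_C(y)$.

Finally, the sets $\operatorname{ri}F+\operatorname{ri}N_F$ are non-empty and open. They are pairwise disjoint, since $\pi_C$ maps each of them to the corresponding $\operatorname{ri}F$. So there are at most countably many. □

**Theorem 5.2.** *Every non-empty finite intersection of polyhedric sets in $\mathbb R^d$ satisfies (F1) and (F2), and so has at most countably many faces. Every face of a polyhedric set in $\mathbb R^d$ satisfies (F1)–(F3).*

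**Proof.** First let $C$ be polyhedric. By (2), the radial directions in $\mathcal T_C(x)\cap-\mathcal T_C(x)$ form a dense convex subset of this subspace, so they fill it. This is (F1), and (10) now gives (F2). For $\mu\in\operatorname{ri}N_F$ and $\mu'\in\operatorname{ri}N_G$ we obtain
$$\mathcal T_C(x)\cap(\mu+\mu')^\perp=\mathcal T_F(x)\cap\mathcal T_G(x),\qquad\mathcal R_C(x)\cap(\mu+\mu')^\perp=\mathcal R_{F\cap G}(x),$$
which yields (F3).

Next let $C=\bigcap_{j=1}^mK_j$ with polyhedric $K_j$. Condition (F1) passes to $C$, because $\mathcal R_C(x)=\bigcap_j\mathcal R_{K_j}(x)$ and $\mathcal T_C(x)\subset\bigcap_j\mathcal T_{K_j}(x)$. Given a face $F$ of $C$ and $y\in\operatorname{ri}F$, let $F_j$ be the face of $K_j$ with $y\in\operatorname{ri}F_j$. By [12, Theorem 6.5 and Corollary 23.8.1], we have $F=\bigcap_jF_j$ and $\mathcal T_F(x)=\bigcap_j\mathcal T_{F_j}(x)$ for $x\in F$. So (F2) passes to $C$ as well.

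A face of a polyhedric set is its intersection with an affine subspace, and hence satisfies (F1) and (F2). It inherits (F3) since faces of faces are faces. □

### 5.2. Realization as a face

The three conditions are also sufficient, and one additional dimension is enough. Convex sets with a prescribed face and a simple structure elsewhere are constructed for a different purpose in [9].

**Theorem 5.3.** *A non-empty closed convex set $C\subset\mathbb R^d$ is affinely isomorphic to a face of a finite-dimensional polyhedric set if and only if it satisfies (F1)–(F3). In that case there is a polyhedric set $K\subset\mathbb R^d\times[0,1]$, compact if $C$ is compact, with $K\cap(\mathbb R^d\times\{0\})=C\times\{0\}$.*

**Proof.** Necessity is part of Theorem 5.2. Assume (F1)–(F3). For each of the countably many faces $F$, choose a countable dense subset of $\operatorname{ri}N_F$. Arrange all these vectors in a sequence $\{\mu_i\}_{i\ge0}$ with $\mu_0=0$, and let $F_i$ be the face on which $\mu_i$ is maximal. After rescaling by positive factors, $|\mu_i|+|\sigma_C(\mu_i)|\to0$. Define
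$$K:=\{(x,h)\mid\mu_i^\top x-\sigma_C(\mu_i)\le h\le1\ \ \forall i\ge0\}.$$

For $x\in C$, let $I(x):=\{i\mid x\in F_i\}$. The vectors $\mu_i$, $i\in I(x)$, generate a dense subcone of $\mathcal N_C(x)$. Applying this at $x=\pi_Cz$ shows $(z,0)\notin K$ for $z\notin C$. Hence the section of $K$ at $h=0$ is $C$. If $C$ is compact, then $K$ has no recession direction and is compact too.

Near a point with $h>0$, all but finitely many inequalities hold automatically. So $K$ is polyhedric there. It remains to consider $(x,0)$ with $x\in C$. The tangent cone at this point is contained in
$$T:=\{(v,h)\mid\mu_i^\top v\le h\ \ \forall i\in I(x)\}.$$
If $(v,h)\in T$ and $h>0$, then $\mu_i^\top v>h$ holds for only finitely many $i$, and these inequalities are inactive at $(x,0)$. Thus $(v,h)$ is radial. In particular, $T=\mathcal T_K(x,0)$.

The set $\{(\mu_i,-1)\mid i\in I(x)\}$ is compact and lies in a hyperplane that misses the origin, so its conic hull is closed. Every normal $\lambda$ at $(x,0)$ is therefore a finite sum $\sum_{i\in J}t_i(\mu_i,-1)$ with $J\subset I(x)$ and $t_i>0$.

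If $T\cap\lambda^\perp$ contains a direction with $h>0$, then such directions are dense in it, and they are radial. Otherwise, each element of $T\cap\lambda^\perp$ has the form $(v,0)$ with $v\in\mathcal T_C(x)$ and $\mu_i^\top v=0$ for $i\in J$. By (10), (F2) and (F3),
$$v\in\bigcap_{i\in J}\mathcal T_{F_i}(x)=\mathcal T_F(x),\qquad F:=\bigcap_{i\in J}F_i .$$
Since $\mathcal R_F(x)\times\{0\}\subset\mathcal R_K(x,0)\cap\lambda^\perp$, the set $K$ is polyhedric. □

In the plane, (F1) says that the tangent cone at each extreme point contains no line. It implies (F2), which only needs checking at the endpoints of edges. Condition (F3) is automatic, since distinct edges leave a common endpoint in distinct directions.

**Corollary 5.4.** *For a non-empty closed convex set $C\subset\mathbb R^2$, the following are equivalent.*

1. *$C\times\{0\}$ is a finite intersection of polyhedric sets in some $\mathbb R^N$.*
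2. *$C\times\{0\}$ is the intersection of a polyhedric set in $\mathbb R^3$ with a plane.*
3. *At each extreme point of $C$, the tangent cone contains no line.*

Polyhedric sets in $\mathbb R^3$ that are not polyhedra were found in [15, Example 4.24] and [16] by listing their vertices and facets. Corollary 5.4 identifies all planar sections that such sets can have. A disc is not a finite intersection of polyhedric sets in any $\mathbb R^N$, although it has the form (4) in $\ell^2$.

## 6. Conclusions

For closed convex sets of infinite codimension in a separable space, being an intersection of two polyhedric sets carries no geometric information. In Hilbert space this remains true for a lower and an upper bound with almost identical orderings. A positive result on intersections therefore needs a structural link between the two sets, and Theorems 4.1 and 4.3 provide two such conditions.

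Two questions remain open. We do not know whether (F1) and (F2) make a set of dimension at least three a finite intersection of polyhedric sets in a larger finite-dimensional space. We also have no full description of the finite intersections of polyhedric sets that have finite codimension in an infinite-dimensional space.
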